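# A Square Root Threshold for Inference in Dense Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider belief networks of $n$ binary variables in which each variable depends, through a smooth transfer function, on a weighted sum of its parents. The weights are of order $1/N$, and a node may have order $N$ parents and children. The graph, the depth and the constant coupling strength are arbitrary, so these networks can simulate general circuits. We show that inference nevertheless becomes tractable once a small random part of the network is observed. Suppose each variable is revealed independently with probability $\rho\ge C\sqrt{\ln(n)/N}$. Then, for nearly all evidence generated by the network, a polynomial-time algorithm samples the posterior and approximates the probability of the evidence to small relative error. The exponent is optimal: for $\rho=N^{-\alpha}$ with $1/2<\alpha<1$, both tasks are intractable if one-way functions exist.

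## 1 Introduction

Even approximate inference is intractable in general belief networks [4], and much effort has gone into finding structure that makes it easier. Kearns and Saul [13] proposed that *density* is such a structure. If a node has $N$ parents with weights of order $1/N$, its input is an average, and averages are predictable. For two-layer networks and a fixed number of findings, they turned this observation into upper and lower bounds on marginal probabilities that differ by $O(\sqrt{\ln(N)/N})$. Later work treated layered networks [14] and obtained faster rates for two layers [19].

Two obstacles separate these results from a general theory. The first is depth. Unless the coupling is weak, each layer can amplify the fluctuations of the one before it, and after logarithmically many layers the averages are no longer predictable. The second is the amount of evidence. With many findings, the probability of the evidence is far smaller than the probability of the large deviations that the bounds discard.

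In this paper we remove both obstacles for evidence that is generated by the network and includes a random sample of its nodes. We also determine how large the sample must be. Write $\rho$ for the probability that a node is observed.

* If $\rho\ge C\sqrt{\ln(n)/N}$, then in **every** dense network one can, for nearly all evidence, sample the posterior and approximate the likelihood in polynomial time (Theorem 8). The errors, in total variation and in ratio, are inverse polynomial. We assume no weak coupling, log-concavity or bound on depth, and the weights need not be random.
* If $\rho=N^{-\alpha}$ with $1/2<\alpha<1$, then both tasks are cryptographically hard, for the sigmoid and for every other nonconstant, smooth and efficiently computable transfer function on the real line (Theorem 9).

For example, consider a fully connected population of $N$ stochastic neurons that runs for polynomially many time steps. Its dynamics may be multistable or chaotic. Recording $O(\sqrt{N\ln N})$ randomly chosen neurons per step makes the posterior over its entire history tractable. Recording $N^{0.49}$ does not.

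The proof applies large deviation bounds to *two independent samples from the posterior*. Once the set on which they disagree is fixed, what remains is a spin system without external field. Because the network is directed, the interaction matrix of this system can be at most marginally unstable. The observed nodes then lower its largest eigenvalue to about $1-\rho$. Sampling noise and the curvature of the transfer functions perturb this eigenvalue by about $\sqrt{\ln(n)/N}$, and the threshold lies where the two effects are equal.

Section 2 defines the networks and the evidence. Section 3 contains the large deviation estimates. Section 4 derives from them a family of variance bounds, a rate of convergence for Gibbs sampling, and the algorithm. Section 5 proves the hardness result. Section 6 discusses earlier work and the limitations of our results.

## 2 Definitions and Preliminaries

**Definition 1** *A **dense network** with parameters $(n,N,B)$, where $N\ge1$, consists of:*

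* *Binary variables $X_1,\dots,X_n\in\{0,1\}$.*
* *Weights $\theta_{ij}$, which vanish unless $j<i$ and satisfy $|\theta_{ij}|\le 1/N$, $\sum_j|\theta_{ij}|\le1$ and $\sum_i|\theta_{ij}|\le 1$. We write $\theta_i=(\theta_{ij})_j$ and $z_i=\theta_i\cdot x$.*
* *Transfer functions $f_i$ whose log odds $g_i=\ln(f_i/(1-f_i))$ have four continuous derivatives, with $|g_i^{(r)}|\le B$ for $0\le r\le4$ on the interval $\{\theta_i\cdot x: x\in[0,1]^n\}$.*

*Given the values of the earlier variables, $X_i=1$ with probability $f_i(z_i)$.*

Any constant gain can be moved from the weights into the $f_i$, so the normalization is not a weak coupling condition. For every constant $\tau$, the definition covers all networks with weights at most $\tau/N$ in absolute value, bounded biases, and $O(N)$ parents and children per node. The transfer function may be the sigmoid, the probit, or a noisy-OR with leak bounded away from zero.

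**Definition 2** *Let $0<\rho\le1/2$. **Evidence at rate $\rho$** is a pair $Y=(O,X_O)$, where $X$ is drawn from the network, and $O$ contains each node $i$ with some probability $\rho_i\ge\rho$, independently of the other nodes and of $X$. The **likelihood** of evidence $(O,x_O)$ is $\mathbf{Pr}[X_O=x_O]$.*

Since $\rho_i=1$ is allowed, the evidence may include any fixed set of findings, such as an output layer. We write $o_i$ for the indicator of $i\in O$.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive, depend only on $B$, and may change from line to line. Unmarked norms are Euclidean or operator norms. We often use the fact that a matrix whose absolute row and column sums are at most $C$ has norm at most $C$. In particular,

$$\|\theta_i\|^2\le \frac1N,\qquad \sum_i\theta_{ij}^2\le\frac1N,\qquad \sum_i\theta_i\theta_i^T\preceq I. \tag{1}$$

The log probability of a configuration is $\sum_i\ell_i(x_i,z_i)$, where $\ell_i(x,z)=xg_i(z)-\ln(1+e^{g_i(z)})$. Put $v_i=f_i(1-f_i)$. The first two derivatives of $\ell_i$ in $z$ are $(x-f_i)g_i'$ and $(x-f_i)g_i''-v_i(g_i')^2$. Taylor's theorem and Equation (1) give

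$$\ln\frac{\mathbf{Pr}[X_j=1\mid x_{-j}]}{\mathbf{Pr}[X_j=0\mid x_{-j}]}=g_j(z_j)+\Lambda_j(x)+O(1/N),\qquad \Lambda_j(x)=\sum_i\theta_{ij}\,g_i'(z_i)\,(x_i-f_i(z_i)). \tag{2}$$

Here $x_{-j}$ denotes all the coordinates other than $j$. Note that these log odds are always $O(1)$.

Finally, let $\tilde X$ be a sample from the posterior given $Y$, conditionally independent of $X$. By Bayes' rule, $(O,\tilde X)$ has the same distribution as $(O,X)$. This is the Nishimori identity of statistical physics [24]. It lets us apply bounds for the prior to posterior samples without dividing by the likelihood. Quantities computed from $\tilde X$ carry a tilde.

## 3 Large Deviation Bounds

In this section we fix a parameter $\epsilon$ with $N^{-1/2}\le\epsilon\le\rho$. We call an event **likely** if it fails with probability at most $Cne^{-cN\epsilon^2}$.

**Lemma 1** *Let $w_1,\dots,w_n$ be a martingale difference sequence with $|w_i|\le C$. Then $\mathbf E\exp(t\sum_i\theta_{ij}w_i)\le e^{C^2t^2/2N}$ for all $j$ and $t$, and it is likely that $\|\sum_iw_i\theta_i\theta_i^T\|\le\epsilon$.*

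**Proof:** The first claim follows from Hoeffding's lemma and Equation (1). The second uses the matrix Azuma inequality [21, Theorem 7.1]. It states that if symmetric $n\times n$ martingale differences $M_i$ satisfy $M_i^2\preceq V_i^2$ for fixed symmetric $V_i$, then
$$\mathbf{Pr}\Big[\lambda_{\max}\Big(\sum_i M_i\Big)\ge\epsilon\Big]\le n\exp\Big(-\frac{\epsilon^2}{8\|\sum_i V_i^2\|}\Big).$$
Take $M_i=\pm w_i\theta_i\theta_i^T$ and $V_i=C\theta_i\theta_i^T$. Equation (1) gives $\|\sum_i V_i^2\|\le C^2/N$. □

The next lemma says that the posterior, read in topological order, has nearly the same conditional probabilities as the prior. Let $\pi_j=\mathbf{Pr}[X_j=1\mid Y,X_{<j}]$.

**Lemma 2** *It is likely that $|\Lambda_j(X)|\le\epsilon$ for all $j$, and that $|\pi_j-f_j(z_j)|\le C\epsilon$ for all $j\notin O$.*

**Proof:** The terms $g_i'(z_i)(X_i-f_i(z_i))$ are bounded martingale differences under the prior. So $\mathbf Ee^{t|\Lambda_j|}\le2e^{Ct^2/N}$ by Lemma 1. By Jensen's inequality, the same bound holds for $\Lambda_j^*=\mathbf E[\,|\Lambda_j|\mid Y,X_{<j}]$. Taking $t=cN\epsilon$ shows that all the $|\Lambda_j|$ and $\Lambda^*_j$ are likely to be at most $\epsilon$.

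For $j\notin O$, the probability $\pi_j$ is the conditional expectation of $\mathbf{Pr}[X_j=1\mid X_{-j}]$ given $(Y,X_{<j})$. Equation (2) therefore gives $|\pi_j-f_j(z_j)|\le\Lambda_j^*+C/N$. □

We now describe the pair $X,\tilde X$ by its midpoint and its difference:
$$\bar x=\tfrac12(X+\tilde X),\qquad s=X-\tilde X,\qquad \bar z_i=\theta_i\cdot\bar x,\qquad y_i=\tfrac12\,\theta_i\cdot s.$$
Thus $z_i=\bar z_i+y_i$ and $\tilde z_i=\bar z_i-y_i$. The vector $s$ equals $\pm1$ on $S=\{i:\bar x_i=1/2\}$ and vanishes elsewhere. A bar on a function means evaluation at $\bar z_i$. Put
$$\gamma_i=\bar g_i',\qquad \kappa_i=\bar v_i\gamma_i^2-\bar g_i''\,(\bar x_i-\bar f_i).$$
Let $A$ be the symmetric $S\times S$ matrix with quadratic form

$$u^TAu=\sum_{i=1}^n\Big[\gamma_iu_i(\theta_i\cdot u)-\tfrac12\kappa_i(\theta_i\cdot u)^2\Big], \tag{3}$$

where $u\in\mathbb R^S$ is extended by zero. The matrix $A$ depends only on $\bar x$. Its entries are $O(1/N)$ and its absolute row sums are $O(1)$. Let $A^0$ be $A$ with its diagonal set to zero, and let $h=A^0s$.

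**Theorem 3** *The following are likely:*

*(a) $|y_i|\le\sqrt\epsilon$ for all $i$;*

*(b) $|h_j|\le C\sqrt\epsilon$ for all $j\in S$;*

*(c) $A\preceq(1-\rho+C\epsilon)I$.*

Part (c) is the central estimate of the paper. Its leading term does not depend on the coupling strength, although $\|A\|$ may be a large constant. Also, its error is of order $\epsilon$, although (a) locates the weighted sums only to within $\sqrt\epsilon$. This is because first-order errors cancel at the midpoint.

**Proof:** (a) Consider the estimate $\hat z_i=\sum_{j\in O}\theta_{ij}X_j/\rho_j$. Given $X$, the error $\hat z_i-z_i$ is a sum of independent centered terms. Each term is at most $1/(\rho N)$ in absolute value, and the total variance is at most $1/(\rho N)$. By Bernstein's inequality, $|\hat z_i-z_i|>\sqrt\epsilon$ with probability at most $2e^{-\rho N\epsilon/3}\le2e^{-N\epsilon^2/3}$. The same holds for $\tilde X$, which yields the same estimate $\hat z_i$. This proves (a).

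(b) From Equation (3),
$$h_j=\gamma_jy_j-\sum_i\theta_{ij}\kappa_iy_i+\tfrac12\sum_i\theta_{ij}\gamma_is_i+O(1/N).$$
The last sum equals $\Lambda_j(X)-\Lambda_j(\tilde X)+O(\max_i|y_i|)$. Now apply (a) and Lemma 2.

(c) For $i\in S$ we have
$$\gamma_iu_i(\theta_i\cdot u)\le(1-\rho)u_i^2+\frac{\gamma_i^2(\theta_i\cdot u)^2}{4(1-\rho)}.$$
Since $s_i^2$ is the indicator of $i\in S$, it follows that

$$u^TAu\le(1-\rho)\|u\|^2+\sum_iw_i(\theta_i\cdot u)^2,\qquad w_i=\frac{\gamma_i^2}{4}\Big(\frac{s_i^2}{1-\rho}-2\bar v_i\Big)+\frac12\bar g_i''\,(\bar x_i-\bar f_i). \tag{4}$$

For two random sequences, write $\alpha_i\approx\beta_i$ if it is likely that $\|\sum_i(\alpha_i-\beta_i)\theta_i\theta_i^T\|\le C\epsilon$. By Lemma 1, this holds when $\alpha_i-\beta_i$ is a bounded martingale difference sequence. By Equation (1), it also holds when $\max_i|\alpha_i-\beta_i|\le C\epsilon$ is likely. We simplify $w_i$ using several different filtrations.

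First reveal $Y$, and then the pairs $(X_i,\tilde X_i)$ in order. The value $\bar z_i$ is known before the $i$th pair is revealed. The two members of that pair are conditionally independent, with means $\pi_i$ and $\tilde\pi_i$. By (a) and Lemma 2, it is likely that for all $i\notin O$ these means are $\bar f_i\pm\bar f_i'y_i+O(\epsilon)$. In that case the conditional mean of $\bar x_i$ is $\bar f_i+O(\epsilon)$, and that of $s_i^2$ is $\pi_i+\tilde\pi_i-2\pi_i\tilde\pi_i=2\bar v_i+O(\epsilon)$. Since $s_i=0$ on $O$, we obtain

$$\gamma_i^2s_i^2\approx2(1-o_i)\gamma_i^2\bar v_i,\qquad (1-o_i)\,\bar g_i''\,(\bar x_i-\bar f_i)\approx0. \tag{5}$$

Next we claim that

$$o_i\,\bar g_i''\,(\bar x_i-\bar f_i)\approx0,\qquad (o_i-\rho_i)\gamma_i^2\bar v_i\approx0. \tag{6}$$

In the first expression we may use $\bar x_i=X_i=\tilde X_i$. Both expressions are functions of $\bar z_i$ with bounded second derivative. By (a), replacing each by the average of its values at $z_i$ and $\tilde z_i$ costs $O(\epsilon)$. The sequence $o_i\,g_i''(z_i)(X_i-f_i(z_i))$ is a martingale difference sequence when we reveal $O$ and then the $X_i$ in order. The sequence $(o_i-\rho_i)\,g_i'(z_i)^2v_i(z_i)$ is one when we reveal $X$ and then the $o_i$ in order. The same statements hold for $\tilde X$, which proves Equation (6).

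Equations (5) and (6) give
$$w_i\approx\frac12\gamma_i^2\bar v_i\Big(\frac{1-\rho_i}{1-\rho}-1\Big).$$
The right side is never positive, so (c) follows from Equation (4). □

## 4 Inference Above the Threshold

We proceed in three steps. Section 4.1 bounds the posterior variance of an arbitrary function by its sensitivity to single variables. Section 4.2 converts this bound into a rate of convergence for the Gibbs sampler, provided that the sampler starts reasonably close to the posterior. Section 4.3 arranges such a start by introducing the evidence one node at a time.

### 4.1 A Parametric Family of Variance Bounds

For a function $F$ on $\{0,1\}^n$, let $\nabla_jF(x)$ be its value with $x_j$ set to 1 minus its value with $x_j$ set to 0.

**Theorem 4** *There are constants $c_0,c,C$, depending only on $B$ and with $Cc_0\le1/2$, such that the following holds. For any dense network, evidence $Y$ at rate $\rho$, and $0<\epsilon\le c_0\rho$, there is a function $\eta(Y)\ge0$ with*
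$$\mathbf E\,\eta(Y)\le Cn^2e^{-cN\epsilon^2}$$
*such that for every value of $Y$ and every $F:\{0,1\}^n\to[0,1]$,*

$$(\rho-C\epsilon)\,\mathrm{Var}[F(X)\mid Y]\le\frac12\sum_{j\notin O}\mathbf E\big[(\nabla_jF(X))^2\mid Y\big]+\eta(Y). \tag{7}$$

*Moreover, for every $u\in\mathbb R^n$,*

$$(\rho-C\epsilon)\,\mathrm{Var}[u\cdot X\mid Y]\le\sum_ju_j^2\,\mathrm{Var}[X_j\mid Y]+\eta(Y)\|u\|_1^2. \tag{8}$$

Some comments are in order before the proof. The term $\eta$ plays the part of the "throw-away" probability of [13], and $\epsilon$ trades it against the main term. Taking $\epsilon$ to be a large multiple of $\sqrt{\ln(n)/N}$ makes it negligible. Equation (8) then says that the posterior correlation matrix has norm at most about $1/\rho$, once $\rho$ is well above the threshold. The same value arises for many tosses of a coin of unknown bias, after a fraction $\rho$ of them have been seen. It is important that $F$ and $u$ may be chosen after seeing the evidence.

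If $N\epsilon^2<1$ we may take $\eta=1$. So assume $N\epsilon^2\ge1$. The constant $c_0$ is chosen last, which makes both $\epsilon$ and $1/N$ as small as we need.

Given $Y$ and $\bar x$, the difference $s\in\{\pm1\}^S$ has the distribution
$$\nu(s)\propto\mathbf{Pr}[X=\bar x+s/2]\;\mathbf{Pr}[X=\bar x-s/2].$$
Since $\ell_i$ is affine in its first argument, we have exactly

$$\ln\nu(s)=\text{const}+\tfrac12s^TA^0s+\sum_{i=1}^ne_i(y_i)+\sum_{i\in S}s_id_i(y_i), \tag{9}$$

where
$$e_i(y)=\ell_i(\bar x_i,\bar z_i+y)+\ell_i(\bar x_i,\bar z_i-y)-2\ell_i(\bar x_i,\bar z_i)+\kappa_iy^2,$$
$$d_i(y)=\tfrac12\big[g_i(\bar z_i+y)-g_i(\bar z_i-y)\big]-\gamma_iy.$$
The function $e_i$ is even and $d_i$ is odd. By Taylor's theorem, $|e_i^{(r)}(y)|\le C|y|^{4-r}$ and $|d_i^{(r)}(y)|\le C|y|^{3-r}$ for $r=0,1,2$. These bounds hold for all values of $y_i$ that arise from $s\in[-1,1]^S$.

We modify $\nu$ on its unlikely configurations. Choose $\delta=C\sqrt\epsilon\le1$ so that parts (a) and (b) of Theorem 3 place $s$ in the set
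$$\mathcal G=\{s:\ |y_i|\le\delta\text{ for all }i,\ \ |h_j|\le\delta\text{ for all }j\in S\}.$$
Let $\chi$ be a smooth even function that equals 1 on $[-\delta,\delta]$, vanishes outside $[-2\delta,2\delta]$, and has $|\chi^{(r)}|\le C\delta^{-r}$ for $r\le2$. Define
$$q_i(s)=e_i(y_i)\chi(y_i),\qquad r_i(s)=d_i(y_i)\chi(y_i)\chi(h_i).$$
For $b\in\mathbb R^S$, let $\nu_b(s)\propto e^{G(s)}$, where

$$G(s)=b\cdot s+\tfrac12s^TA^0s+\sum_{i=1}^nq_i(s)+\sum_{i\in S}s_ir_i(s). \tag{10}$$

Then $\nu_0$ is symmetric under $s\to-s$, and it is proportional to $\nu$ on $\mathcal G$.

We need some notation for a general distribution proportional to $e^{G}$ on $\{\pm1\}^S$. Let
$$\partial_jF=\tfrac12(F|_{s_j=1}-F|_{s_j=-1}),\qquad t_j=\tanh(\partial_jG),\qquad a_j=1-t_j^2.$$
Thus $t_j$ and $a_j$ are the mean and variance of $s_j$ given the other spins. The operator $L_jF=F-\mathbf E[F\mid s_{-j}]=(s_j-t_j)\partial_jF$ is an orthogonal projection, and

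$$\mathbf E[(s_j-t_j)F]=\mathbf E[a_j\,\partial_jF]. \tag{11}$$

The following is a variant of a two-spin estimate of Wang [23]. We retain a positive term that will be needed later.

**Lemma 5** *Let $G=b_1s_1+b_2s_2+Js_1s_2$, with $|b_1|,|b_2|\le C$ and $|J|$ sufficiently small. For every $F$,*
$$\mathbf E[L_1F\,L_2F]\ge-J\,\mathbf E[a_1a_2\,\partial_1F\,\partial_2F]+c\,(\partial_1\partial_2F)^2-CJ^2\,\mathbf E\big[(\partial_1F)^2+(\partial_2F)^2\big].$$

**Proof:** Let $\beta=\partial_1\partial_2F$. Write $\partial_1F=\alpha_1+\beta(s_2-\tanh b_2)$ and $\partial_2F=\alpha_2+\beta(s_1-\tanh b_1)$. The quantity
$$Q=\mathbf E\big[\big((s_1-t_1)(s_2-t_2)+Ja_1a_2\big)\,\partial_1F\,\partial_2F\big]$$
is a linear combination of $\alpha_1\alpha_2$, $\alpha_1\beta$, $\alpha_2\beta$ and $\beta^2$. Its coefficients are smooth functions of $(b_1,b_2,J)$.

At $J=0$ the spins are independent and $Q=a_1a_2\beta^2$. So for small $J$ the coefficient of $\beta^2$ is at least $2c$, and those of $\alpha_1\beta$ and $\alpha_2\beta$ are $O(|J|)$. By Equation (11), the coefficient of $\alpha_1\alpha_2$ is $\mathbf E[a_1(Ja_2-\partial_1t_2)]=O(J^2)$. Hence $Q\ge c\beta^2-CJ^2(\alpha_1^2+\alpha_2^2)$.

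Finally, $\alpha_j$ lies between the two values of $\partial_jF$, each of which has probability at least $c$. So $\alpha_j^2\le C\,\mathbf E(\partial_jF)^2$. □

**Lemma 6** *Suppose that $\bar x$ satisfies part (c) of Theorem 3 and that $\|b\|_\infty\le\delta$. Then under $\nu_b$, every $F$ satisfies*
$$(\rho-C\epsilon)\,\mathrm{Var}F\le\sum_j\mathbf E(\partial_jF)^2.$$

**Proof:** We first estimate the differences of $G$. For $j\in S$ let $P_{ij}=|\theta_{ij}|+|A^0_{ij}|$, where the second term is zero for $i\notin S$. The entries of $P$ are $O(1/N)$, and its row and column sums are $O(1)$. For $j\ne k$, the differences $\partial_j$ and $\partial_j\partial_k$ are averages of ordinary derivatives over an edge and a face of $[-1,1]^S$. Therefore

$$|\partial_jq_i|\le C\delta^3P_{ij},\qquad|\partial_j\partial_kq_i|\le C\delta^2P_{ij}P_{ik},$$
$$|r_i|\le C\delta^3,\qquad|\partial_jr_i|\le C\delta^2P_{ij},\qquad|\partial_j\partial_kr_i|\le C\delta P_{ij}P_{ik}. \tag{12}$$

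Note that $r_i$ does not depend on $s_i$. It follows that $\partial_jG=h_j+O(\delta)$. In particular $a_j\ge c$, and flipping one spin changes $\nu_b$ by at most a constant factor.

The matrix $J(s)=(\partial_j\partial_kG)_{j,k}$ has zero diagonal and decomposes as
$$J=A^0+R+\sum_{i\in S}s_iH^i,$$
where
$$R_{jk}=\partial_jr_k+\partial_kr_j+\sum_i\partial_j\partial_kq_i,\qquad H^i_{jk}=\partial_j\partial_kr_i.$$
By Equation (12), $\|R\|\le C\delta^2$. The entries of $J$ are $O(1/N)$ and its absolute row sums are $O(1)$, so $\sum_kJ_{jk}^2\le C/N$.

Now put $L=\sum_jL_j$ and
$$\mathcal D=\mathbf E[F\,LF]=\sum_j\mathbf E\big[a_j(\partial_jF)^2\big],\qquad u_j=a_j\partial_jF,\qquad W=\sum_{j,k}\mathbf E(\partial_j\partial_kF)^2.$$
Then $\mathbf E\|u\|^2\le\mathcal D$. When $\mathbf E(LF)^2$ is expanded, the diagonal terms sum to $\mathcal D$. To each other term we apply Lemma 5, conditionally on the remaining spins. This gives

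$$\mathbf E(LF)^2\ge\mathcal D-\mathbf E[u^TJu]+cW-\frac CN\mathcal D. \tag{13}$$

By hypothesis, $A^0+R$ contributes at most $(1-\rho+C\epsilon)\mathcal D$ to $\mathbf E[u^TJu]$.

A direct bound on the remaining part of $J$ would be of order $\delta$, which is too large. Instead we use Equation (11):

$$\mathbf E[s_i\,u^TH^iu]=\mathbf E[t_i\,u^TH^iu]+\mathbf E\big[a_i\,\partial_i(u^TH^iu)\big]. \tag{14}$$

Let $p_i(s)=\sum_jP_{ij}|u_j(s)|$, so that $\sum_ip_i^2\le C\|u\|^2$. Because of the factor $\chi(h_i)$, the matrix $H^i$ vanishes unless $|h_i|\le2\delta+C/N$. In that case $|t_i|\le C\delta$. So the first term of Equation (14) is at most $C\delta^2\,\mathbf Ep_i^2$.

For the second term, let $s^i$ be $s$ with spin $i$ flipped. The matrix $H^i$ is symmetric and does not depend on $s_i$. Hence
$$\begin{aligned}|\partial_i(u^TH^iu)|&=\big|(\partial_iu)^TH^i\big(u(s)+u(s^i)\big)\big|\\&\le C\delta\,\big(p_i(s)+p_i(s^i)\big)\sum_jP_{ij}|\partial_iu_j|\\&\le C\delta^2\big(p_i(s)^2+p_i(s^i)^2\big)+\frac CN\|\partial_iu\|^2.\end{aligned}$$
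We have $\mathbf E\,p_i(s^i)^2\le C\,\mathbf Ep_i^2$ and $|\partial_iu_j|\le|\partial_i\partial_jF|+|J_{ij}||\partial_jF|$. The sum of Equation (14) over $i$ is therefore at most $C\epsilon\mathcal D+CW/N$.

The term $cW$ in Equation (13) absorbs $CW/N$, and we conclude that $\mathbf E(LF)^2\ge(\rho-C\epsilon)\mathcal D$ for every $F$. Applying this to eigenfunctions shows that every nonzero eigenvalue of $L$ is at least $\rho-C\epsilon$. The kernel of $L$ consists of the constants. So $(\rho-C\epsilon)\mathrm{Var}F\le\mathcal D\le\sum_j\mathbf E(\partial_jF)^2$. □

We can now prove Theorem 4.

**Proof:** Let $\rho'=\rho-C\epsilon\ge\rho/2$ be the constant in Lemma 6. Suppose first that $\bar x$ satisfies (c). We show that $\nu_0$ is concentrated on $\mathcal G$.

Each $y_i$ and each $h_j$ has the form $w\cdot s$, with $\|w\|_\infty\le C/N$ and $\|w\|^2\le C/N$. The second derivative of $t\mapsto\ln\mathbf E_{\nu_0}e^{tw\cdot s}$ is the variance of $w\cdot s$ under $\nu_{tw}$. By Lemma 6, this is at most $C/(\rho N)$ for $|t|\le c\delta N$. The first derivative vanishes at $t=0$ by symmetry. Chernoff's bound with $t=\pm c\delta\rho N$ now gives
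$$\nu_0(\mathcal G^c)\le4ne^{-c\delta^2\rho N}\le4ne^{-cN\epsilon^2}.$$

Let $\xi(\bar x)$ be the total variation distance between $\nu$ and $\nu_0$ if (c) holds, and let $\xi=1$ otherwise. The two distributions are proportional on $\mathcal G$, so their distance is at most $\nu(\mathcal G^c)+\nu_0(\mathcal G^c)$. The expectation of $\nu(\mathcal G^c)$ is $\mathbf{Pr}[s\notin\mathcal G]$. Theorem 3 thus gives $\mathbf E\xi\le Cne^{-cN\epsilon^2}$. We define $\eta(Y)=n\,\mathbf E[\xi\mid Y]$.

Given $F$, let $D(s)=F(\bar x+s/2)-F(\bar x-s/2)$. This function is odd, so its mean under $\nu_0$ is zero. Also $\partial_jD=\frac12\big(\nabla_jF(X)+\nabla_jF(\tilde X)\big)$, and both $|D|$ and $|\partial_jD|$ are at most 1. Applying Lemma 6 and passing from $\nu_0$ to $\nu$, we get
$$\rho'\,\mathbf E_\nu D^2\le\sum_{j\in S}\mathbf E_\nu(\partial_jD)^2+2n\xi.$$
This holds trivially when (c) fails.

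Now average over $\bar x$ given $Y$. The left side becomes $2\rho'\,\mathrm{Var}[F\mid Y]$. By convexity and the symmetry between $X$ and $\tilde X$,
$$\rho'\,\mathrm{Var}[F\mid Y]\le\frac12\sum_j\mathbf E\big[s_j^2(\nabla_jF(X))^2\mid Y\big]+\eta(Y).$$
Equation (7) follows since $s_j^2\le1-o_j$. For Equation (8), let $F$ be $u\cdot x/\|u\|_1$ plus a suitable constant, and use $\mathbf E[s_j^2\mid Y]=2\,\mathrm{Var}[X_j\mid Y]$. □

### 4.2 Rates of Convergence

From now on we take $\epsilon=c_0\rho$, so that $\mathbf E\eta\le Cn^2e^{-c\rho^2N}$. A **Gibbs step** picks a node uniformly at random and, if it is unobserved, redraws it given all the others. Let $M=1+e^B$, so that every conditional probability in the network is at least $1/M$.

**Lemma 7** *Fix $Y$. Start from a distribution whose density with respect to the posterior is at most $M$, and take $m$ Gibbs steps. The squared total variation distance to the posterior is then at most $C\big(e^{-c\rho m/n}+\eta(Y)/\rho\big)$.*

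**Proof:** All expectations here are under the posterior. The transition operator $K$ is an average of orthogonal projections, so it is self-adjoint and $K^2\preceq K$. The density after $k$ steps is $F_k=K^kF_0$, which takes values in $[0,M]$.

By Equation (2), each unobserved variable has variance at least $c$ given all the others. Hence
$$\mathrm{Var}F_{k+1}\le\mathrm{Var}F_k-\frac cn\sum_{j\notin O}\mathbf E(\nabla_jF_k)^2\le\Big(1-\frac{c\rho}n\Big)\mathrm{Var}F_k+\frac{C\eta}n.$$
The second inequality is Equation (7) applied to $F_k/M$. Iterating gives the stated bound for $\mathrm{Var}F_m$, which dominates the squared total variation distance. □

### 4.3 An Algorithm for Networks of Any Depth

The algorithm builds a configuration in topological order. For $t=1,\dots,n$ it does the following.

1. If node $t$ is unobserved, draw $x_t$ from its conditional distribution given $x_1,\dots,x_{t-1}$.
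2. If node $t$ is observed, set $x_t$ to its observed value. Then take $m$ Gibbs steps in the network formed by the first $t$ nodes.

If the weighted sums are kept up to date, each step costs $O(n)$ arithmetic operations and evaluations of transfer functions.

**Theorem 8** *There is a constant $C$, depending only on $B$, such that the following holds. Consider any dense network with $2\le N\le n$, any $0<\zeta\le1/2$, and evidence at rate*
$$\rho\ge C\sqrt{\frac{\ln(n/\zeta)}N}.$$
*Let $m=\lceil Cn\rho^{-1}\ln(n/\zeta)\rceil$. With probability at least $1-\zeta$ over the evidence:*

*(i) the output distribution of the algorithm is within $\zeta$ of the posterior in total variation;*

*(ii) $O(n^2\zeta^{-2}\ln(n/\zeta))$ independent runs yield an estimate that, with probability at least $1-\zeta$, is within a factor $e^{\zeta}$ of the likelihood.*

When all $\rho_i=\rho$, a run takes $O(n^2\ln(n/\zeta))$ Gibbs steps on average. The coupling strength affects the constants but not the exponents.

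**Proof:** Let $\mu_t$ be the distribution of $X_1,\dots,X_t$ given the evidence among the first $t$ nodes. These nodes form a dense network with evidence at rate $\rho$, so Lemma 7 applies to $\mu_t$.

If $t\notin O$, stage $t$ maps $\mu_{t-1}$ exactly to $\mu_t$. If $t\in O$, with observed value $x_t$, let
$$\phi_t(x_{<t})=\mathbf{Pr}[X_t=x_t\mid x_{<t}]\in[1/M,1],\qquad Z_t=\mathbf E_{\mu_{t-1}}\phi_t.$$
With $x_t$ appended, $\mu_{t-1}$ has density $Z_t/\phi_t\le M$ with respect to $\mu_t$. Let $\Delta_t$ be the distance from $\mu_t$ after stage $t$ is applied to an exact sample from $\mu_{t-1}$. By Lemma 7, Jensen's inequality and $1/\rho\le n$,
$$\mathbf E\Delta_t\le C\big(e^{-c\rho m/n}+n^3e^{-c\rho^2N}\big)^{1/2}.$$
This is at most $\zeta^2/(8Mn^2)$ if the constant in the theorem is large enough. By Markov's inequality, $\sum_t\Delta_t\le\zeta/(8Mn)$ with probability at least $1-\zeta$ over the evidence.

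Markov transitions do not increase total variation distance. So for such evidence, the state after every stage $t$ is within $\zeta/(8Mn)$ of $\mu_t$. This proves (i).

By the chain rule, the likelihood is $\prod_{t\in O}Z_t$. Estimate $Z_t$ by averaging $\phi_t$ over the states that the runs reach after stage $t-1$. The bias is at most $\zeta/(8Mn)$. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ every sampling error is also at most $\zeta/(8Mn)$. Since $Z_t\ge1/M$, each factor has relative error at most $\zeta/(4n)$. This proves (ii). □

## 5 Hardness Below the Threshold

Fix any nonconstant function $f:\mathbb R\to(0,1)$ with four continuous derivatives, such as the sigmoid. We assume that $f$, $f'$ and $f''$ can be evaluated in time polynomial in the number of bits of precision. An **$f$-network** is a dense network with $f_i(z)=f(b_i+\tau z)$ and $|b_i|\le\tau$, where $\tau$ is a sufficiently large constant. In this section all constants, including $\tau$, depend only on $f$, and all $\rho_i$ equal $\rho$.

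**Theorem 9** *Let $1/2<\alpha<1$ and $\rho=N^{-\alpha}$. If one-way functions exist, then no randomized polynomial-time algorithm achieves either of the following for all $f$-networks with $N\le n\le N^{1.1}$:*

*(i) sampling from a distribution whose total variation distance from the posterior, averaged over the evidence, is at most $1/2$;*

*(ii) estimating the likelihood within a factor $3/2$, with probability at least $0.99$ over the evidence and its own randomness.*

*Suppose further that, for some $\gamma>0$, there is a pseudorandom generator with $k$-bit seeds that is secure against time $2^{k^\gamma}$. Then the same conclusion holds for $\rho=N^{-1/2}(\ln N)^{-D}$, where $D$ is a constant depending on the generator.*

Under the stronger assumption, Theorems 8 and 9 locate the threshold up to a polylogarithmic factor.

The idea is to run a computation too faint for the evidence to detect. A group of $N$ nodes has noise $N^{-1/2}$ in its average. A signal of amplitude $a$ has a nonlinear effect of size $a^2$, so the network can compute with it if $a^2\gg N^{-1/2}$. An observer who sees $\rho N$ of the nodes cannot detect the signal if $\rho Na^2\ll1$. Both conditions can be met precisely when $\rho\ll N^{-1/2}$. The next lemma carries out this plan.

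**Lemma 10** *Let $\Gamma$ be a circuit of NAND gates with fan-out at most four, and with at most $T$ inputs, gates and outputs in total. Suppose that*

$$\ln N\le T\le N^{1/50},\qquad T^7/N\le\rho\le T^{-8}N^{-1/2}. \tag{15}$$

*For large $T$ one can efficiently construct an $f$-network with at most $T^3N$ nodes, efficiently computable maps $\hat u$ and $\hat y$, and efficiently samplable distributions $\Pi_y$ on evidence, indexed by output strings $y$. As $T\to\infty$ they satisfy:*

*(a) the distribution of $Y$ is within $o(1)$ in total variation of the average of $\Pi_{\Gamma(u)}$ over uniform inputs $u$;*

*(b) under $\Pi_y$, we have $\hat y(Y)=y$ with probability $1-o(1)$, uniformly in $y$;*

*(c) in the network, $\Gamma(\hat u(X))=\hat y(Y)$ with probability $1-o(1)$.*

*The node set, the map $\hat y$ and the distributions $\Pi_y$ depend on $\Gamma$ only through $T$ and the number of outputs.*

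**Proof:** There is a rational $t_0$ with $f'(t_0)f''(t_0)\ne0$. Otherwise $(f')^2$ would be constant, which is impossible for a bounded nonconstant $f$. Put $q=f(t_0)$ and $\kappa=f''(t_0)/(2f'(t_0))$.

Set $\epsilon=T/\sqrt N$, and choose powers of two $a$ and $a_*$ with
$$a^2=\Theta(T^4\epsilon),\qquad a_*^2=\Theta\big(T/(\rho N)\big).$$
By Equation (15), $\epsilon\le T^{-24}$, $\rho\le\epsilon T^{-9}$, $a=O(T^{-10})$ and $a\le a_*=O(T^{-3})$.

*Blocks.* The network consists of at most $T^3$ blocks of $N$ nodes. The *signal* of a block is $\sigma=(\text{average of its nodes}-q)/f'(t_0)$. Each node of a block equals 1 with probability $f(t_0+w)$. The *drive* $w$ is an affine function, with bounded coefficients, of the signals of $O(1)$ earlier blocks. Each block feeds $O(1)$ later blocks. Such a network is an $f$-network. Rounding its coefficients to precision $n^{-2}$ changes its distribution by $o(1)$, so we ignore rounding.

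We analyze a more general process, in which the observed nodes may be set by any rule that uses earlier blocks and fresh randomness. Give every node an independent uniform $U_i\in[0,1]$, and set an unobserved node to 1 when $U_i\le f(t_0+w)$. Define the *noise* of a block by
$$\omega=\frac1{Nf'(t_0)}\sum_{i\text{ in the block}}\big(\mathbf 1[U_i\le q]-q\big).$$
The noises of different blocks are independent. With probability $1-o(1)$, every block has between $\rho N/2$ and $2\rho N$ observed nodes and satisfies

$$|\omega|\le\epsilon,\qquad\sigma=w+\kappa w^2+\omega+O\big(|w|^3+\epsilon\sqrt{|w|}+\epsilon T^{-9}\big). \tag{16}$$

The first bound is Hoeffding's inequality. For the second, the variables $\mathbf 1[U_i\le f(t_0+w)]-\mathbf 1[U_i\le q]$ have conditional variance $O(|w|)$. By Bernstein's inequality, their average is within $O(\epsilon\sqrt{|w|}+\epsilon^2)$ of $f(t_0+w)-q$. The observed nodes change the signal by $O(\rho)$. Each of these estimates fails with probability at most $2e^{-cT^2}$ per block. Below we work on the event that none of them fails.

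*Amplifiers.* An amplifier is a chain of blocks with drives $w_0,w_1,\dots$, where $w_{l+1}=2\sigma_l$. Put $\beta=|w_0|+\epsilon$. As long as $2^l\beta=o(1)$,

$$2^{-l}w_l=w_0+\sum_{k<l}2^{-k}\omega_k+O\big(2^l\beta^2+\epsilon\sqrt\beta+\epsilon T^{-9}\big). \tag{17}$$

To see this, suppose inductively that $|w_k|\le4\cdot2^k\beta$ for $k<l$. Multiply Equation (16) for block $k$ by $2^{-k}$ and sum. The errors form geometric series and give Equation (17), which in turn gives $|w_l|\le4\cdot2^l\beta$.

*Gates.* We represent a bounded real value $\xi$ by the drive $a\xi$. Two blocks driven by $\pm a\xi$ have signals satisfying
$$\frac{\sigma_++\sigma_-}{2\kappa}=a^2\xi^2+O(a^3+\epsilon)=a^2\big(\xi^2+O(T^{-4})\big).$$
An amplifier of gain $1/a$ turns this into a representation of $\xi^2+O(T^{-4})$.

Products are linear combinations of squares. So any fixed polynomial can be evaluated with error $O(T^{-4})$ by $O(\ln N)$ blocks, all with drive $O(a)$. We pass each result through one more block, so that it is carried by a single signal.

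Let $\psi(t)=3t^2-2t^3$, the restoring map of von Neumann [22]. It fixes 0 and 1 and has zero derivative at both. If $\xi_1$ and $\xi_2$ are within $T^{-3}$ of two bits, then the computed value of $\psi(1-\xi_1\xi_2)$ is within $O(T^{-4})\le T^{-3}$ of their NAND. This implements the gates.

*Random inputs.* For each input of $\Gamma$, take an amplifier with $w_0=0$ and gain $2^r$ between $a/(16\epsilon)$ and $a/(8\epsilon)$. By Equation (17), its output represents $Z+O(T^{-9})$, where
$$Z=\frac{2^r}a\sum_{k<r}2^{-k}\omega_k,$$
and $|Z|\le1/4$ by Equation (16). Unconditionally, the variables $Z$ of different inputs are independent, with mean zero and standard deviation $\Theta(1/T)$. By the Berry–Esseen theorem, each has a distribution function within $O(N^{-1/2})$ of a Gaussian one. So each of the events $Z>2T^{-3}$ and $Z<-2T^{-3}$ has probability $\frac12+O(T^{-2})$. Thus the vector of signs is within $O(1/T)$ of uniform, and with probability $1-O(1/T)$ all the $|Z|$ exceed $2T^{-3}$.

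Add $1/2$ to each output value and apply $\psi$ repeatedly. For $|d|\le0.45$ we have $\psi(\frac12+d)=\frac12+(\frac32-2d^2)d$, with $\frac32-2d^2>1.09$. Within $0.05$ of 0 or 1, the map $\psi$ at least halves the distance to that point. Each application has error $O(T^{-4})$. So after $O(\ln T)$ applications, the value is within $T^{-3}$ of the bit determined by the sign of $Z$. We feed these values to the gates, and let $\hat u(X)$ be the string obtained by rounding them.

The blocks described so far are the *quiet* blocks. There are $O(T^2\ln T)$ of them, and we pad their number to a fixed value of this order using blocks of drive zero. Let $y$ be the string of rounded output values, with rounding always to $\{0,1\}$. With probability $1-o(1)$ we have $y=\Gamma(\hat u(X))$.

*Outputs.* After the quiet blocks, attach to output $j$ an amplifier with blocks $l=0,\dots,\log_2(a_*/a)$. By Equation (17), block $l$ has drive $2^la\,(y_j+O(T^{-3}))$. Assign this block the *ideal drive* $2^lay_j$ and the *tolerance* $C2^laT^{-3}$. Assign each quiet block ideal drive 0 and tolerance $Ca$. With probability $1-o(1)$, all drives are within tolerance of their ideal values.

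Define $\Pi_y$ by drawing $O$ as usual and drawing the observed nodes independently according to their ideal drives. Define $\hat y_j$ by thresholding the average of the observed nodes in the last block of amplifier $j$. Under $\Pi_y$ this errs with probability at most $2e^{-c\rho Na_*^2}\le2e^{-cT}$, which proves (b).

*Comparison.* Let $\mathcal P$ be the true distribution of $(O,X)$. Let $\mathcal P'$ be the process in which observed nodes use their drive clipped to the tolerance interval. Let $\mathcal Q$ be the process in which they use the ideal drive. The analysis above covers all three. Clipping occurs with probability $o(1)$, so $\mathcal P$ and $\mathcal P'$ are within $o(1)$. By the chain rule for relative entropy,
$$\mathrm{KL}(\mathcal Q\,\|\,\mathcal P')\le C\rho N\sum_{\text{blocks}}(\text{tolerance})^2\le C\rho N\big(a^2T^2\ln T+a_*^2T^{-5}\big)=O\Big(\frac{\ln T}T\Big).$$
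By Pinsker's inequality, $\mathcal P$ and $\mathcal Q$ are within $o(1)$.

It therefore suffices to check (a) and (c) under $\mathcal Q$. There, the signs of the $Z$ are independent of $O$ and of the evidence in the quiet blocks. The string $y$ equals $\Gamma$ applied to these signs with probability $1-o(1)$. Given the quiet blocks, the remaining evidence is drawn exactly as in $\Pi_y$. This gives (a). Together with (b) and $y=\Gamma(\hat u(X))$, it also gives (c). □

We now prove Theorem 9.

**Proof:** If one-way functions exist, there is a polynomial-time map $\Gamma_0:\{0,1\}^k\to\{0,1\}^{2k}$ whose output on a uniform seed cannot be distinguished from a uniform string in polynomial time [10]. Let $T$ be a polynomial in $k$ that bounds the sizes of the circuits below. Taking $N$ to be a sufficiently large fixed power of $T$ satisfies Equation (15). We show that an algorithm for either task distinguishes pseudorandom strings $y$ from uniform ones.

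For (i), apply Lemma 10 to $\Gamma_0$. Given $y$, draw evidence from $\Pi_y$ and run the sampler to obtain a configuration $x$. Accept if $\Gamma_0(\hat u(x))=y$. By (a), (b) and (c), a pseudorandom $y$ is accepted with probability at least $1/2-o(1)$. A uniform $y$ is accepted with probability at most $2^{-k}$.

For (ii), let $\Gamma_1$ and $\Gamma_2$ output a pseudorandom string with probabilities $3/4$ and $1/4$ respectively, and a uniform string otherwise. Let $M_1$ and $M_2$ be the distributions of the evidence in the corresponding networks. Let $\Pi^{\rm ps}$ and $\Pi^{\rm un}$ be the averages of $\Pi_y$ over pseudorandom and uniform $y$. By (a), up to $o(1)$ in total variation,
$$M_1=\tfrac34\Pi^{\rm ps}+\tfrac14\Pi^{\rm un},\qquad M_2=\tfrac14\Pi^{\rm ps}+\tfrac34\Pi^{\rm un}.$$
By (b), the event that $\hat y$ lies in the range of $\Gamma_0$ has probability $1-o(1)$ under $\Pi^{\rm ps}$ and $o(1)$ under $\Pi^{\rm un}$. Markov's inequality then shows that $M_1(Y)/M_2(Y)$ tends in probability to $3$ under $\Pi^{\rm ps}$ and to $1/3$ under $\Pi^{\rm un}$. This ratio is also the ratio of the two likelihoods, since $O$ has the same distribution in both networks.

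Given $y$, draw evidence from $\Pi_y$, estimate both likelihoods, and accept if the first estimate is the larger. Under either $\Pi^{\rm ps}$ or $\Pi^{\rm un}$, each estimate fails with probability at most $0.04+o(1)$. Since $(3/2)^2<3$, the test is correct with probability at least $0.92-o(1)$.

For the last claim we may assume $\gamma\le1$. Take $N=\lceil2^{k^{\gamma/2}}\rceil$. Then $T$ is polylogarithmic in $N$, so Equation (15) holds for large $D$. The tests run in time $N^{O(1)}$, which is less than $2^{k^\gamma}$ for large $k$. □

## 6 Discussion

Kearns and Saul [13] argued that averaging should make dense networks usable for inference, and suggested that inverse square root behavior might be universal. In a deep network, averaging alone is not enough. Together with scattered evidence it is enough, and the fraction of nodes that must be seen obeys an inverse square root law. The exponent is the same for all the transfer functions of Section 5.

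The earlier guarantees known to us need assumptions that fail here. The bounds of [13, 14, 19] concern limited depth or limited evidence. The algorithm of Dagum and Luby [5] allows any graph, but its cost can be exponential in the number of findings. Guarantees for local particle filters [20], and spectral conditions for Gibbs sampling [7, 9, 23], restrict the strength of the interactions. Mean-field bounds for dense undirected models [12] allow strong coupling, but their error in the log partition function grows with the size of the model. The sampler of [15] for Ising models is exponential in the number of large eigenvalues, a number that can grow with the depth of a layered model. Moitra [17] also exploits evidence generated by the model, for two-layer networks of AND and OR gates with bounded degree.

It is known that revealing random variables reduces the *average* pairwise correlation in any distribution [18]. That fact does not by itself yield an algorithm, as Theorem 9 shows. Theorem 4 controls the largest eigenvalue of the correlation matrix, and also the variance of nonlinear functions.

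Several of our tools are borrowed. Estimating weighted sums from a random sample is standard for dense problems [1]. Sums and differences of two samples are a classical device for spin systems [16], and replicas are combined with spectral bounds on submatrices in [2]. The method of Lemma 6 comes from [3] and [23]; a criterion for Ising models that uses only the largest eigenvalue appears in [9]. Equation (7) is a weak Poincaré inequality, and chaining such inequalities along a sequence of distributions follows [6, 11]. The algorithm is a single-particle relative of the resample-move filter [8]. The new ingredients are Theorem 3, its conversion into Theorem 4 for general transfer functions, and the matching construction of Section 5.

The results have limitations. The algorithm is randomized, and its guarantee is for most evidence rather than all evidence. The evidence must reach throughout the network, so the case in which only an output layer is ever observed is not covered. The transfer functions must be smoother than in [13]. The hardness theorem uses weights of both signs, and it concerns joint sampling and likelihoods rather than rough estimates of single marginals. Finally, we do not know the threshold for weights of order $1/\sqrt N$, the other scaling mentioned in [13].

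## References

[1] Arora, S., Karger, D., & Karpinski, M. (1999) Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences, 58*, 193–210.

[2] Bandeira, A., El Alaoui, A., & Rödder, A. (2026) Mixing of Glauber dynamics on high overlap Gibbs measures. arXiv:2607.06813.

[3] Boudou, A.-S., Caputo, P., Dai Pra, P., & Posta, G. (2006) Spectral gap estimates for interacting particle systems via a Bochner-type identity. *Journal of Functional Analysis, 232*, 222–258.

[4] Dagum, P., & Luby, M. (1993) Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence, 60*, 141–153.

[5] Dagum, P., & Luby, M. (1997) An optimal approximation algorithm for Bayesian inference. *Artificial Intelligence, 93*, 1–27.

[6] El Alaoui, A., Eldan, R., Gheissari, R., & Piana, A. (2023) Fast relaxation of the random field Ising dynamics. arXiv:2311.06171.

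[7] Eldan, R., Koehler, F., & Zeitouni, O. (2022) A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields, 182*, 1035–1051.

[8] Gilks, W., & Berzuini, C. (2001) Following a moving target: Monte Carlo inference for dynamic Bayesian models. *Journal of the Royal Statistical Society B, 63*, 127–146.

[9] Guo, H., Spielman, D., & Zhang, X. (2026) Subgaussian vector balancing by an Ising model. arXiv:2610.18639.

[10] Håstad, J., Impagliazzo, R., Levin, L., & Luby, M. (1999) A pseudorandom generator from any one-way function. *SIAM Journal on Computing, 28*, 1364–1396.

[11] Huang, B., Mohanty, S., Rajaraman, A., & Wu, D. (2024) Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075.

[12] Jain, V., Koehler, F., & Mossel, E. (2018) The mean-field approximation: information inequalities, algorithms, and complexity. arXiv:1802.06126.

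[13] Kearns, M., & Saul, L. (1998) Large deviation methods for approximate probabilistic inference. *Uncertainty in Artificial Intelligence 14*. arXiv:1301.7392.

[14] Kearns, M., & Saul, L. (1999) Inference in multilayer networks via large deviation bounds. *Advances in Neural Information Processing Systems 11*.

[15] Koehler, F., Lee, H., & Risteski, A. (2022) Sampling approximately low-rank Ising models: MCMC meets variational methods. arXiv:2202.08907.

[16] Lebowitz, J. (1974) GHS and other inequalities. *Communications in Mathematical Physics, 35*, 87–92.

[17] Moitra, A. (2019) Approximate counting, the Lovász local lemma, and inference in graphical models. *Journal of the ACM, 66*(2).

[18] Montanari, A. (2008) Estimating random variables from random sparse observations. *European Transactions on Telecommunications, 19*, 385–403.

[19] Ng, A., & Jordan, M. (2000) Approximate inference algorithms for two-layer Bayesian networks. *Advances in Neural Information Processing Systems 12*.

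[20] Rebeschini, P., & van Handel, R. (2015) Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability, 25*, 2809–2866.

[21] Tropp, J. (2012) User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics, 12*, 389–434.

[22] von Neumann, J. (1956) Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, Princeton University Press.

[23] Wang, S. (2026) Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159.

[24] Zdeborová, L., & Krzakala, F. (2016) Statistical physics of inference: thresholds and algorithms. *Advances in Physics, 65*, 453–552.
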